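\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\TT}{\s{tt}}
\newcommand{\FF}{\s{ff}}
\newcommand{\tot}{\s{tot}}
\newcommand{\inc}{\s{inc}}
\newcommand{\ev}{\s{ev}}
\newcommand{\sel}{\s{sel}}
\newcommand{\yes}{\s{yes}}
\newcommand{\no}{\s{no}}
\newcommand{\go}{\s{go}}
\newcommand{\pick}{\s{pick}}
\newcommand{\fix}{\s{fix}}
\newcommand{\oo}{\s{o}}
\newcommand{\WM}{\s{WM}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}_\varphi}
\newcommand{\LL}{\mathcal{L}_\varphi}
\newcommand{\MM}{\mathcal{M}_\varphi}
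\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\summary}[1]{\noindent\emph{#1}\par\smallskip}
\newcommand{\topic}[1]{\par\medskip\noindent\textit{\textbf{#1}}\ }

\title{Higher-Order Dependency Pair Proofs by Weakly Monotonic Algebras
Are as Hard as Second-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic dependency pair method of Kop and van Raamsdonk is complete for
left-linear Algebraic Functional Systems when arbitrary orderings are admitted.
We determine its strength when all orderings must come from weakly monotonic
algebras, as defined by those authors. The existence of a termination proof is
then many-one equivalent to satisfiability in full second-order logic, and the
supremum of the carrier sizes needed is the L\"owenheim number of that logic.
The lower bounds hold for finite systems which are known to terminate. One such
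system has a proof by algebras if and only if the continuum hypothesis holds,
and another if and only if there is a measurable cardinal.

We give two constructions. The first, for dynamic pairs, yields left-linear
systems with applied variables in their left-hand sides. The second, for static
pairs and the exact dependency graph, yields second-order systems whose
left-hand sides contain no applications but are not linear. Neither
construction yields local systems.
\end{abstract}

\section{Introduction}

A dependency pair proof of termination~\cite{AG} has two parts: a rewrite
system is turned into ordering constraints, and the constraints are solved.
Kop and van Raamsdonk~\cite{KR} developed both parts for Algebraic Functional
Systems (AFSs). They showed that for a terminating left-linear AFS the
constraints always have a solution~\cite[Theorem~5.18]{KR}. That solution is
built from the rewrite relation itself. To obtain solutions without knowing
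termination in advance, they use, among other things, interpretations in
\emph{weakly monotonic algebras} over arbitrary well-founded carriers.

This paper asks how much of the completeness theorem survives the restriction
to algebras. Call a successful run of the algorithm of~\cite{KR} an
\emph{algebra proof} if all its orderings come from weakly monotonic algebras.
Some terminating systems have no algebra proof, and this is easy to see
(Example~\ref{ex:easy}). One might still hope to describe the systems which
have one in combinatorial terms, or to bound the carriers they need. For
first-order constraints a countable carrier always suffices, because one can
pass to a finitely generated subalgebra.

We show that both hopes fail. From a sentence $\varphi$ of second-order logic
we compute a terminating AFS which has an algebra proof exactly when $\varphi$
has an infinite model. If the smallest such model has cardinality $\kappa$,
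then a carrier of cardinality $2^\kappa$ is necessary and sufficient. In
particular, if ZFC is consistent, there is a finite system whose termination is
provable in ZFC, while ZFC does not decide whether it has an algebra proof. We
also prove a matching upper bound, so second-order logic is the exact measure
of the method.

The lower bound comes in two forms. Theorem~\ref{thm:dynamic} concerns dynamic
pairs and left-linear systems, the setting of the completeness theorem. It holds
for every approximation of the dependency graph, and it uses applied variables
in left-hand sides, which~\cite{KR} permits. Theorem~\ref{thm:static} shows
that the phenomenon also occurs without such left-hand sides. It concerns the
static variant of the algorithm, and uses non-linear rules and the exact graph.
Both constructions lie outside the class of \emph{local} AFSs, for which the
question remains open.

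\topic{Paper Setup}
Section~\ref{sec:related} places the result among earlier work, and
Section~\ref{sec:prelim} fixes the notion of an algebra proof. In
Section~\ref{sec:logic} we express second-order logic by inequalities between
terms. Section~\ref{sec:systems} makes these inequalities arise from
terminating systems. The upper bound and the consequences are in
Section~\ref{sec:strength}.

\section{Background and Related Work}\label{sec:related}

\summary{This section reviews what is known about the limits of semantic
termination proofs, and names the ideas that we borrow.}

\topic{First-Order Algebras}
A first-order system terminates if and only if it is compatible with a
well-founded monotone algebra~\cite{Zan}. Termination is $\Pi^0_2$-complete,
and finiteness of dependency pair problems without a minimality flag is
$\Pi^1_1$-complete~\cite{EGZ}. Endrullis, Ferreira and van
Raamsdonk~\cite{EFR} recently gave a totally terminating system all of whose
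total algebras have uncountable cofinality. That system has uncountably many
rules, whereas ours are finite.

\topic{Higher-Order Algebras}
Interpretations by weakly monotonic functionals go back to van de
Pol~\cite{Pol}, whose termination models are known to be incomplete.
Hamana~\cite{Ham} obtains completeness with a different kind of model, based on
binding algebras. Fuhs and Kop~\cite{FK12} generalise the algebras
of~\cite{KR} by admitting quasi-orders and other interpretations of
application. We treat quasi-orders in Remark~\ref{rem:quasi}. The same
authors~\cite{FK18} remove left-linearity from the completeness of dynamic
dependency chains. That result does not say which interpretations solve the
constraints. Moss and Icard~\cite{MI} give a complete calculus for
inequalities between applicative terms in full type structures, in a language
without variables or abstraction. We know of no earlier result showing that the
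existence of a semantic termination proof for a finite system is independent
of ZFC.

\topic{Borrowed Ideas}
The reduction of higher-order quantification to a single power set condition is
due to Hintikka~\cite{Hin}. For this and other standard facts on second-order
logic, see~\cite{Vaa}. Section~\ref{sec:static} uses the mechanism of Toyama's
rule $\s{f}(\s{a},\s{b},x)\to\s{f}(x,x,x)$~\cite{Toy} and Tait's computability
method~\cite{Tait}. It also builds a monotonic function from a chain, in the
manner of Davis~\cite{Dav}.

\section{Preliminaries}\label{sec:prelim}

\summary{This section collects the definitions from~\cite{KR} that we need.}

\topic{Terms and Rules}
Terms are simply typed. They are built from variables, abstractions
$\lambda x.s$, applications $s\cdot t$, and expressions $f(s_1,\dots,s_n)$,
where $f$ has a declaration $[\sigma_1\times\dots\times\sigma_n]\Rightarrow\tau$.
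An AFS has a finite signature and finitely many rules. Matching is modulo
$\alpha$ only, and $\beta$-reduction is a separate rewrite step. A symbol is
\emph{defined} if it heads a left-hand side.

An AFS is \emph{left-linear} if no variable occurs free twice in a left-hand
side. It is \emph{local} if, in addition, no free variable of a left-hand side
occurs below an abstraction. It is \emph{plain function passing} (PFP) if in
each rule $f(l_1,\dots,l_n)\to r$ every free functional variable of $r$ is one
of the $l_i$. We include in this notion that all output types $\tau$ are base
types.

In the systems we construct, all applications and all defined symbols have base
output type, and both sides of each rule are $\beta$-normal. We spell out the
remaining definitions for such systems only.

\topic{Algebras}
An \emph{algebra} has a carrier $A$ with a well-founded partial order $>$, whose
reflexive closure is $\geq$, and a least element $0$. It also has a weakly
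monotonic operation $\sqcup$ with $a\sqcup b\geq a,b$ and $a\sqcup0=a$. (This
operation is written $\vee$ in~\cite{KR}.) For a base type $\iota$ let
$\WM_\iota=A$. Let $\WM_{\sigma\Rightarrow\tau}$ consist of \emph{all}
$\geq$-preserving functions from $\WM_\sigma$ to $\WM_\tau$, ordered pointwise.
Each function symbol is interpreted by a weakly monotonic functional, variables
of type $\sigma$ range over $\WM_\sigma$, and abstraction has its usual
meaning. An application of base type has the value
\[
  \val{s\cdot t}=\val{s}(\val{t})\sqcup\val{t}(\vec0),
\]
where $\vec0$ supplies zero functionals for all arguments of $\val t$, if any.

We say that $s\succeq t$ (or $s\succ t$) \emph{holds} if $\val s\geq\val t$
(or $\val s>\val t$) under all valuations. A rule or pair is then oriented
\emph{weakly} (or \emph{strictly}). When an algebra is fixed we often omit the
brackets $\val{\ }$. For instance, $F\cdot a$ then means $F(a)\sqcup a$.

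\topic{Dependency Pairs}
A rule $f(\vec l)\to r$ gives a pair $f^\sharp(\vec l)\leadsto g^\sharp(\vec p)$
for each subterm $g(\vec p)$ of $r$ with $g$ defined. For a PFP system these
are the \emph{static} pairs. The \emph{dynamic} pairs also include a
\emph{collapsing} pair $f^\sharp(\vec l)\leadsto F\cdot p$ for each subterm
$F\cdot p$ of $r$ with $F$ free. In the dynamic case, strict subterms of the
left-hand side are skipped, and bound variables which would become free are
replaced by constants, interpreted as zero.

The \emph{dependency graph} has an edge from $l\leadsto p$ to $l'\leadsto p'$
if the first pair is collapsing, or if an instance of $p$ reduces to an
instance of $l'$ by steps inside its arguments. An \emph{approximation} has the
same nodes and at least these edges.

\topic{The Algorithm}
The algorithm of~\cite[Section~9]{KR} starts from an approximation. It
repeatedly deletes the nodes which are not on a cycle, chooses a strongly
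connected component $\PP$, and removes some pairs of $\PP$. It succeeds when
the graph is empty. If $\PP$ has no collapsing pair, the \emph{subterm
criterion} is tried first. This selects an argument position for each marked
symbol, and can remove $l\leadsto p$ only if the selected argument of $p$ is a
strict subterm of the selected argument of $l$. Otherwise a reduction pair is
used. Suppose that the AFS is not local and that the reduction pair comes from
an algebra by~\cite[Theorem~7.4]{KR}. Then the requirements are as follows.
\begin{enumerate}[(1)]
\item All pairs in $\PP$ are oriented weakly, and the removed ones strictly.
\item If $\PP$ contains a collapsing pair, then all rules are oriented weakly.
  Moreover $f(\vec x)\succeq f^\sharp(\vec x)$ holds for defined $f$, and
  $f(0,\dots,a,\dots,0)\geq a(\vec0)$ for every unmarked $f$, every argument
  position and every $a$.
\item If $\PP$ contains no collapsing pair, then its \emph{usable} rules are
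  oriented weakly.
\end{enumerate}
We need one fact about usable rules. Say that $f$ \emph{calls} $g$ if $g$
occurs in the right-hand side of a rule for $f$. Say that $f$ is \emph{unsafe}
if zero or more calls lead from $f$ to a symbol with a rule whose right-hand
side contains an applied free variable. If an unsafe symbol occurs in an
argument of $p$ for some $l\leadsto p$ in $\PP$, then all rules are
usable~\cite[Definition~8.4]{KR}.

The same algorithm is applied to static pairs in~\cite[Section~10.1]{KR}.

\begin{definition}[Algebra Proof]
A \emph{dynamic} (or \emph{static}) \emph{algebra proof} of an AFS is a
successful run of the algorithm on its dynamic (or static) pairs, in which every
reduction pair comes from an algebra. The run may start from any approximation,
including the graph itself, and may use a different algebra in each step. Its
\emph{size} is the maximum of $\aleph_0$ and the cardinalities of the carriers
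used.
\end{definition}

\begin{example}\label{ex:easy}
Let $\s{lim}:[\s{nat}\Rightarrow\s{ord}]\Rightarrow\s{ord}$. The rule
$\s{p}(\s{lim}(F),n)\to F\cdot n$ terminates by the General Schema~\cite{BJO}.
A dynamic algebra proof would need $\s{p}^\sharp(\s{lim}(F),n)\succ F\cdot n$.
This fails for $F(a)=\s{p}^\sharp(a,a)$ and $n=\s{lim}(F)$, where it gives
$F(n)>F(n)$. The function $F$ is supplied by the algebra and not by the rewrite
system. Our constructions exploit such functions systematically.
\end{example}

\section{Second-Order Logic as Ordering Constraints}\label{sec:logic}

\summary{This section associates to a second-order sentence $\varphi$ a finite
set $\EE$ of inequalities whose non-trivial solutions correspond to infinite
models of $\varphi$. Termination plays no role yet.}

\subsection{Full Models}

Second-order logic always has its full semantics here. Consider a finite
relational vocabulary containing a unary symbol $U$ and binary symbols $\s{in}$
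and $\approx$. A structure is \emph{full} if $\approx$ is the identity and every
subset of $U$ has the form $\{y\in U\mid\s{in}(y,x)\}$ for some element $x$.
Such a structure has at least $2^{|U|}$ elements. We use the following form of
Hintikka's reduction.

\begin{lemma}\label{lem:hintikka}
From $\varphi$ one can compute a relational first-order sentence $\psi$ without
built-in equality, which implies that $\approx$ is a congruence, such that:
\begin{enumerate}[(1)]
\item in every full model of $\psi$, the set $U$ is infinite and carries a
  model of $\varphi$;
\item if $\varphi$ has a model of infinite cardinality $\kappa$, then $\psi$
  has a full model of cardinality $2^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace functions in $\varphi$ by their graphs, and equality by $\approx$. Let
$\psi$ say that $\approx$ is a congruence, that $U$ has at least two elements,
that a new ternary relation is the graph of an injection $U\times U\to U$, and
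that $\varphi'$ holds. Here $\varphi'$ is $\varphi$ with its individual
quantifiers restricted to $U$, and with each quantifier over a relation $X$
replaced by an unrestricted quantifier over an element $x$. An atom $X(\vec y)$
becomes the statement that $\s{in}(c,x)$ holds for the code $c$ of $\vec y$
under iterated pairing. In a full structure these quantifiers reach all
relations on $U$, which gives (1). For (2), take as domain the disjoint union
of $U$ and its power set.
\end{proof}

\subsection{The Constraints}

All operations of an algebra are monotonic, so negation is not available. We
therefore represent a relation $R$ and its complement by two symbols $R^+$ and
$R^-$. Also, the carrier contains $0$ and upper bounds of distinct individuals,
and the quantifiers must ignore these. We single out the individuals as the
elements which are total ($\tot$) but not inconsistent ($\inc$).

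The signature $\Sigma$ has one base type $\oo$. It contains symbols $R^+$ and
$R^-$, of the arity of $R$, for each relation symbol $R$ of $\psi$, together
with
\begin{gather*}
 \TT,\FF:\oo\qquad
 \wedge,\vee:[\oo\times\oo]\Rightarrow\oo\qquad
 \tot,\inc:[\oo]\Rightarrow\oo\\
 \s{all},\s{ex}:[\oo\Rightarrow\oo]\Rightarrow\oo\qquad
 \ev:[(\oo\Rightarrow\oo)\times\oo]\Rightarrow\oo .
\end{gather*}
We write $\forall y.s$ for $\s{all}(\lambda y.s)$, $\exists y.s$ for
$\s{ex}(\lambda y.s)$, and $\s{neq}$ for $\approx^-$. Put $\psi$ in negation
normal form, and replace its literals $R(\vec x)$ and $\neg R(\vec x)$ by
$R^+(\vec x)$ and $R^-(\vec x)$. The result is a closed term $\psi^\pm$. Using
two fixed variables $F,G:\oo\Rightarrow\oo$, define the terms
\begin{align*}
\theta_1&=\psi^\pm\wedge\textstyle\bigwedge_R
   \forall\vec x.(R^+(\vec x)\vee R^-(\vec x)),\\
\theta_2&=\textstyle\bigvee_R\exists\vec x.(R^+(\vec x)\wedge R^-(\vec x)),\\
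\theta_3&=\forall y.(\ev(F,y)\vee\ev(G,y)),\\
\theta_4&=\bigl(\exists y.(\ev(F,y)\wedge\ev(G,y))\bigr)\ \vee\\
  &\qquad\exists x.\forall y.\bigl(U^-(y)\vee(\s{in}^+(y,x)\wedge\ev(F,y))
       \vee(\s{in}^-(y,x)\wedge\ev(G,y))\bigr).
\end{align*}

\begin{definition}[The Constraints $\EE$]
The set $\EE$ consists of the inequalities below, where $u$ is a variable not
occurring in $\theta_1,\dots,\theta_4$.
\begin{enumerate}[(E1)]
\item $g(\vec x)\succeq\FF$ and $g(\vec x)\succeq g(\vec x)\wedge\TT$, for each
  $g\in\Sigma\setminus\{\TT\}$. Here $\vec x$ are distinct variables, and $F$
  is used for a functional argument.
\item $x\wedge x\succeq x$ and $x\wedge y\succeq y\wedge x$.
\item $x\vee y\succeq x$,\quad $x\vee y\succeq y$,\quad
  $\FF\succeq\FF\vee\FF$,\quad and
  $(u\wedge x)\vee(u\wedge y)\succeq u\wedge(x\vee y)$.
\item $\forall y.(u\wedge\tot(y))\succeq u$ and $\FF\succeq\exists y.\inc(y)$.
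\item For each subterm $\forall y.s$ of $\theta_1,\dots,\theta_4$:
  \[ s\vee\inc(y)\succeq(\forall y.s)\wedge\tot(y),\qquad
     \forall y.s\succeq\forall y.(s\vee\inc(y)). \]
\item For each subterm $\exists y.s$ of $\theta_1,\dots,\theta_4$:
  \[ (\exists y.s)\vee\inc(y)\succeq s\wedge\tot(y),\qquad
     \exists y.(u\wedge(s\wedge\tot(y)))\succeq u\wedge\exists y.s. \]
\item $\ev(F,x)\succeq F\cdot x$ and
  $\s{neq}(x,x)\succeq\ev(\lambda y.\s{neq}(y,x),x)$.
\item $\theta_1\succeq\TT$,\quad $\FF\succeq\theta_2$,\quad and
  $\theta_4\succeq\theta_3$.
\end{enumerate}
A \emph{proper solution} of $\EE$ is an algebra in which these inequalities
hold, $\TT$ is the greatest element, and $\FF\neq\TT$.
\end{definition}

Every left-hand side in $\EE$ has a function symbol at the root, contains
neither $\TT$ nor an application, and contains all free variables of the
corresponding right-hand side. The only functional variables are $F$ and $G$.

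\subsection{From Models to Algebras}

Let $D$ be the domain of a full model of $\psi$. We define an algebra with
carrier $A_D=D\uplus\{0,\FF,\TT\}$. The elements of $D$ are pairwise
incomparable, and $0<d<\FF<\TT$ for all $d\in D$. This is a well-founded
lattice, and we let $\sqcup$ be its supremum. The two constants denote
themselves. Every other symbol takes the value $\TT$ under the condition listed
here, and $\FF$ otherwise:
\[
\begin{array}{ll@{\qquad}ll}
a\wedge b & a=\TT\text{ and }b=\TT &
a\vee b & a=\TT\text{ or }b=\TT\\
\tot(a) & a\neq0 &
\inc(a) & a\geq\FF\\
\s{all}(F) & F(d)=\TT\text{ for all }d\in D &
\s{ex}(F) & F(d)=\TT\text{ for some }d\in D\\
R^+(\vec a) & R(\vec d)\text{ for some }\vec d\leq\vec a\text{ in }D &
R^-(\vec a) & \neg R(\vec d)\text{ for some }\vec d\leq\vec a\text{ in }D\\
\ev(F,a) & F(a)=\TT\text{ or }a=\TT.
\end{array}
\]
Each condition is preserved when arguments increase, so all these functionals
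are weakly monotonic.

\begin{lemma}\label{lem:standard}
The algebra $A_D$ is a proper solution of $\EE$.
\end{lemma}

\begin{proof}
Every left-hand side has value $\FF$ or $\TT$, and all elements other than
$\TT$ are at most $\FF$. So it suffices to check that a left-hand side is $\TT$
whenever its right-hand side is. For (E1)--(E4) this is immediate. For (E5) and
(E6), use that $D$ consists exactly of the $a$ with $\tot(a)=\TT$ and
$\inc(a)=\FF$. For (E7), note that $F(a)\sqcup a=\TT$ only if $F(a)=\TT$ or
$a=\TT$, and that $\s{neq}(\TT,\TT)=\TT$ because $D$ has two distinct elements.

On arguments from $D$, the relation symbols, connectives and quantifiers have
their ordinary meaning. Hence $\theta_1=\TT$ and $\theta_2=\FF$. Suppose that
$\theta_3=\TT$. Then the sets $X=\{d\in D\mid F(d)=\TT\}$ and
$Y=\{d\in D\mid G(d)=\TT\}$ cover $D$. If they intersect, the first disjunct of
$\theta_4$ is $\TT$. Otherwise $Y=D\setminus X$, and an element coding
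$X\cap U$ witnesses the second disjunct.
\end{proof}

\subsection{From Algebras to Models}

An arbitrary solution need not resemble $A_D$. It may have many truth values,
and $\ev(F,a)$ may be much larger than $F\cdot a$. We deal with the first
problem by well-foundedness, and with the second by bounding $F$ from above by
definable functions.

\begin{lemma}\label{lem:extract}
If $\EE$ has a proper solution with carrier $A$, then $\varphi$ has a model of
some infinite cardinality $\kappa$ with $2^\kappa\leq|A|$.
\end{lemma}

\begin{proof}
\emph{Truth.}
Call $a\in A$ a \emph{truth value} if it is in the range of some symbol of
$\Sigma$. A truth value $a$ satisfies $\FF\leq a$ and $a\wedge\TT\leq a$, by
(E1) or because $a=\TT$. By monotonicity and (E2), it follows that
$a\wedge b=b\wedge a\leq a$ for every $b\in A$.

There is a truth value different from $\FF$, namely $\TT$. By well-foundedness
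we can choose a minimal one, say $e$. Call $a$ \emph{true} if $a\geq e$. Then
$\TT$ is true and $\FF$ is not. For every truth value $a$ we have
\begin{equation}\label{eq:two}
 e\wedge a=e\ \text{ if $a$ is true},\qquad
 e\wedge a=\FF\ \text{ otherwise}.
\end{equation}
Indeed, in the first case $e\leq e\wedge e\leq e\wedge a\leq e$. In the second
case $e\wedge a$ is a truth value below both $e$ and $a$. It is therefore
strictly below $e$, and equals $\FF$ by minimality.

\emph{Connectives.}
Let $a$ and $b$ be truth values. Then $a\wedge b$ is true if and only if both
are, since $a\wedge b\leq a,b$ and $e\wedge e\geq e$. If one of them is true,
then so is $a\vee b$, by (E3). If neither is, then (E3) and~\eqref{eq:two} give
\[ e\wedge(a\vee b)\leq(e\wedge a)\vee(e\wedge b)=\FF\vee\FF\leq\FF, \]
so $a\vee b$ is not true.

\emph{Quantifiers.}
Let $D$ be the set of $a\in A$ such that $\tot(a)$ is true and $\inc(a)$ is not.
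Fix a valuation and a subterm $\forall y.s$ or $\exists y.s$ of
$\theta_1,\dots,\theta_4$. Write $s_a$ for the value of $s$ when $y$ is mapped
to $a$. This is always a truth value.

We claim that $\forall y.s$ is true if and only if $s_d$ is true for all
$d\in D$. If $\forall y.s$ is true and $d\in D$, then $s_d\vee\inc(d)$ is true
by (E5), and hence so is $s_d$. Conversely, suppose that $s_d$ is true for all
$d\in D$. Then
\[ e\wedge\tot(a)\leq s_a\vee\inc(a)\qquad\text{for all }a\in A. \]
For if $\tot(a)$ is not true, the left side is $\FF$. Otherwise the left side is
$e$, and the right side is true because $a\in D$ or $\inc(a)$ is true. Now (E5),
monotonicity of $\s{all}$ and (E4) yield
\[ \forall y.s\ \geq\ \forall y.(s\vee\inc(y))\ \geq\
   \forall y.(e\wedge\tot(y))\ \geq\ e. \]

Likewise, $\exists y.s$ is true if and only if $s_d$ is true for some $d\in D$.
Given such a $d$, the value $(\exists y.s)\vee\inc(d)$ is true by (E6), and
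hence so is $\exists y.s$. Suppose there is no such $d$. Then $\inc(a)$ is true
whenever $s_a\wedge\tot(a)$ is, so by~\eqref{eq:two} we have
$e\wedge(s_a\wedge\tot(a))\leq\inc(a)$ for all $a\in A$. Now (E6), monotonicity
of $\s{ex}$ and (E4) yield
\[ e\wedge\exists y.s\ \leq\ \exists y.(e\wedge(s\wedge\tot(y)))\ \leq\
   \exists y.\inc(y)\ \leq\ \FF, \]
so $\exists y.s$ is not true.

\emph{The structure.}
We have shown that the truth of $\theta_1,\dots,\theta_4$ is determined from
the truth of their atoms in the classical way, with quantifiers ranging over
$D$. For $\vec d$ in $D$, let $R(\vec d)$ hold if $R^+(\vec d)$ is true. By
(E8), $\theta_1$ is true and $\theta_2$ is not. Therefore $R^-(\vec d)$ is true
exactly when $R(\vec d)$ fails, and $D$ satisfies $\psi$. In particular $D$ is
non-empty and $\approx$ is a congruence. The quotient $D/{\approx}$ also
satisfies $\psi$.

\emph{Fullness.}
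Let $X\subseteq D$ be any union of $\approx$-classes. Define
\[ F_X(a)=\begin{cases}
   e&\text{if }a\geq d'\text{ for some }d'\in X,\\
   0&\text{otherwise.}\end{cases} \]
This function is weakly monotonic, so it is an admissible value for a
functional variable. If $d\in X$, then $\ev(F_X,d)\geq F_X(d)=e$ by (E7). Now
let $d\in D\setminus X$. Whenever $a\geq d'\in X$ we have
$\s{neq}(a,d)\geq\s{neq}(d',d)\geq e$. Thus $F_X(a)\leq\s{neq}(a,d)$ for all
$a\in A$, and (E7) gives
\[ \ev(F_X,d)\leq\ev(\lambda y.\s{neq}(y,d),d)\leq\s{neq}(d,d). \]
The last value is not true. So for $d\in D$, the value $\ev(F_X,d)$ is true
exactly when $d\in X$.

Map $F$ to $F_X$ and $G$ to $F_{D\setminus X}$. Then $\theta_3$ is true, so
$\theta_4$ is true by (E8). Its first disjunct is not true, so its second
disjunct provides an element of $D$ coding $X\cap U$. Hence $D/{\approx}$ is a
full model of $\psi$. Let $\kappa$ be the cardinality of $U$ in this model.
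Then $2^\kappa\leq|D/{\approx}|\leq|A|$, and Lemma~\ref{lem:hintikka}(1)
completes the proof.
\end{proof}

\section{From Constraints to Terminating Systems}\label{sec:systems}

\summary{Read as rewrite rules, the inequalities of $\EE$ do not terminate.
This section constructs terminating systems whose algebra proofs must
nevertheless contain a proper solution of $\EE$.}

\subsection{Alarms}

Both constructions use a dependency pair which prevents certain terms from
having large values. Let $b_1,\dots,b_m$ be terms of type $\oo$, called
\emph{alarms}, whose free variables $\vec x$ have base types. Take constants
$\yes,\no:\oo$, new symbols $\pick$ and $\go$ with output type $\oo$, and a
fresh variable $u:\oo$. Write
$C[u]=\pick(b_1,\pick(b_2,\dots,\pick(b_m,u)\dots))$. The \emph{alarm rules}
are
\[
 \pick(x,y)\to x,\qquad \pick(x,y)\to y,\qquad
 \go(\yes,\lambda y.u,\vec x)\to\go(C[u],\lambda y.\no,\vec x).
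\]
In both the dynamic and the static approach, the last rule gives the pair
\[
 \rho:\quad \go^\sharp(\yes,\lambda y.u,\vec x)\leadsto
            \go^\sharp(C[u],\lambda y.\no,\vec x).
\]
In the next three lemmas, $\RR$ is an AFS containing the alarm rules and no
other rule for $\pick$, $\go$, $\yes$ or $\no$. It is not local, because $u$
occurs below an abstraction.

\begin{lemma}\label{lem:alarmneg}
Suppose that some alarm contains an unsafe symbol. Then every dynamic or static
algebra proof of $\RR$ uses an algebra which orients all rules weakly, and in
which $b_j\not\geq\yes$ for all $j$ and all valuations.
\end{lemma}

\begin{proof}
With $u:=\yes$, the right-hand side of $\rho$ reduces to
$\go^\sharp(\yes,\lambda y.\no,\vec x)$, which is an instance of its left-hand
side. So $\rho$ has an edge to itself in every approximation. No argument on
the right of $\rho$ is a strict subterm of the corresponding argument on the
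left, so the subterm criterion cannot remove $\rho$. Hence $\rho$ is removed by
an algebra which orients it strictly. This algebra orients all rules weakly,
either because the component contains a collapsing pair or because all rules
are usable.

Suppose $b_j\geq\yes$ under some valuation, and map $u$ to $\no$. The rules for
$\pick$ give $C[u]\geq b_j\geq\yes$. By monotonicity, the right-hand side of
$\rho$ is then at least its left-hand side, which contradicts strictness.
\end{proof}

\begin{lemma}\label{lem:alarmpos}
Let the carrier be a lattice with supremum $\sqcup$ and elements $0<c<\top$,
such that all elements other than $\top$ are at most $c$. Suppose that the
alarms do not contain $\no$, $\pick$ or $\go$, that $\yes=\top$, and that no
alarm takes the value $\top$. Then $\no$, $\pick$, $\go$ and the marked symbols
can be interpreted so that the alarm rules are oriented weakly and all their
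dependency pairs strictly.
\end{lemma}

\begin{proof}
Let $\no=0$, let $\pick$ be $\sqcup$, and let $\go$ be constantly $0$. Then the
three rules are oriented weakly. Let $\go^\sharp(a,F,\dots)$ be $0$, $c$ or
$\top$, according as none, one or both of $a$ and $F(0)$ equal $\top$. Let all
other marked symbols be constantly $0$.

We have $C[u]=\top$ if and only if $u=\top$. So the two sides of $\rho$ have
the values $\top$ and $c$ if $u=\top$, and $c$ and $0$ otherwise. The other
pairs have the same left-hand side, and their right-hand sides have value $0$.
\end{proof}

\begin{lemma}\label{lem:alarmterm}
Suppose that no instance of an alarm reduces to $\yes$. Then neither $\rho$ nor
the rule for $\go$ can be applied three times at the root with only steps
inside the arguments in between.
\end{lemma}

\begin{proof}
After the first application the second argument is the normal form
$\lambda y.\no$. So the second application has $u=\no$, and it produces an
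instance of $C[\no]$ as first argument. A term $\pick(s,t)$ reduces to $\yes$
only if $s$ or $t$ does. Hence this argument does not reduce to $\yes$.
\end{proof}

\subsection{The Dynamic Approach}\label{sec:dynamic}

Let $S$ and $T$ be closed terms and let $H$ be a variable. The rule
$\s{w}(H\cdot S)\to H\cdot T$ consumes a symbol $\s{w}$ each time it is used.
In an algebra, however, $H$ can be a function which tests whether its argument
is at least $T$. Together with an alarm, the rule therefore enforces
$S\succeq T$.

We cannot impose $\EE$ in this way directly. The rule gives a collapsing pair,
and to remove that pair we need an algebra in which each symbol dominates its
arguments. So we impose a guarded form of $\EE$. It holds trivially when the
symbols compute maxima, and it implies $\EE$ on the elements below $\TT$.

Add to $\Sigma$ the constants $\yes:\oo$ and $\s{k}:\oo\Rightarrow\oo$, and a
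symbol $\sel:[\oo\times\oo\times\oo]\Rightarrow\oo$. The guarded inequalities
are:
\begin{enumerate}[(G1)]
\item $\s{k}\succeq\lambda y.\TT$,\quad $\TT\succeq\s{k}\cdot\TT$,\quad and
  $\TT\succeq g(\vec t\,)$ for each $g\in\Sigma\setminus\{\TT\}$, where each
  $t_j$ is $\TT$ or $\lambda y.\TT$ according to its type.
\item $x\succeq\sel(x,\TT,\TT)$,\quad $\sel(x,y,z)\succeq x$,\quad and
  $\sel(x,\yes,z)\succeq z$.
\item $\sel(s,t,t)\succeq t$ for each $s\succeq t$ in $\EE$.
\item $\sel(Q[F],K\cdot\TT,G\cdot\TT)\succeq
   Q[\lambda y.\sel(F\cdot y,K\cdot y,G\cdot y)]$, where
  $K:\oo\Rightarrow\oo$ is a variable and $Q$ is each of the contexts
  $\s{all}(\Box)$, $\s{ex}(\Box)$ and $\ev(\Box,x)$.
\end{enumerate}
Number these inequalities from $1$ to $n$. Abstract both sides of the $i$th one
over all its free variables, in the same order. This gives closed terms $S_i$
and $T_i$ of some type $\sigma_i$. The inequality holds in an algebra if and
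only if $\val{S_i}\geq\val{T_i}$.

\begin{definition}[The System $\LL$]
Take symbols $\s{w},\s{test}:[\oo]\Rightarrow\oo$. For each $i$, take a constant
$\s{k}_i$ and a variable $H_i$, both of type $\sigma_i\Rightarrow\oo$. The AFS
$\LL$ consists of the rules
\[
 \s{w}(H_i\cdot S_i)\to H_i\cdot T_i\quad(1\leq i\leq n),\qquad
 \s{test}(\TT)\to\yes,
\]
and the alarm rules for the closed alarms
$\s{w}(\s{k}_1\cdot S_1),\dots,\s{w}(\s{k}_n\cdot S_n)$ and $\s{test}(\FF)$.
\end{definition}

This system is left-linear. Its defined symbols are $\s{w}$, $\s{test}$,
$\pick$ and $\go$, and none of them occurs in any $S_i$ or $T_i$. Thus every
dynamic pair either is a collapsing pair
$\s{w}^\sharp(H_i\cdot S_i)\leadsto H_i\cdot T_i$, or is a non-collapsing pair
from the rule for $\go$.

\begin{lemma}\label{lem:nat}
There is an algebra over $\mathbb N$ which meets the requirements for every
component of $\LL$ containing a collapsing pair, and orients all collapsing
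pairs strictly. Moreover, $\LL$ is terminating.
\end{lemma}

\begin{proof}
Let $\sqcup$ be $\max$, and interpret all constants, of any type, as zero. Put
\[ \s{w}(a)=\s{w}^\sharp(a)=a+1,\qquad
   \go(a,F)=\go^\sharp(a,F)=\max(a,F(0),1). \]
Let every other symbol, marked or not, return the maximum of its arguments,
where a functional argument $F$ counts as $F(0)$. The conditions on marked
symbols and on arguments in requirement (2) are then satisfied.

Both sides of each inequality in (G1) are zero, and (G2) and (G3) are immediate.
Both sides of (G4) equal the maximum of $F(0)$, $K(0)$, $G(0)$ and, for the
third context, $x$. So $S_i\geq T_i$ for all $i$. It follows that the rules for
$\s{w}$ and the collapsing pairs are oriented strictly. The rules for
$\s{test}$ and $\pick$ are clearly oriented weakly.

An induction on terms gives $S_i(\vec0)=0$, so each alarm has value at most $1$.
The left-hand sides of the rule for $\go$ and of its pairs have value
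$\max(u,1)$, and their right-hand sides have at most this value. This proves
the first statement.

By~\cite[Theorem~5.7]{KR}, a non-terminating AFS has an infinite minimal
dependency chain. By~\cite[Theorems~5.21 and~7.4]{KR}, an algebra with the
properties just verified allows us to disregard the strictly oriented pairs. So
it suffices to exclude chains which use only $\beta$-steps and the pairs from
the rule for $\go$. A chain cannot consist of $\beta$-steps
alone~\cite[Lemma~5.11]{KR}. After a non-collapsing pair the term has a marked
symbol at the root, so the next step of the chain is again a pair. All the pairs
in question have $\go^\sharp$ on the left, and only $\rho$ has it on the right.
An infinite chain would thus end in a repetition of $\rho$.

Now $\s{test}(\FF)$ is a normal form, and the proper reducts of
$\s{w}(\s{k}_i\cdot S_i)$ are normal forms $\s{k}_i\cdot T_j$. So no alarm
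reduces to $\yes$, and Lemma~\ref{lem:alarmterm} excludes such a repetition.
\end{proof}

\begin{lemma}\label{lem:dynneg}
Every dynamic algebra proof of $\LL$ uses a carrier which has a subset carrying
a proper solution of $\EE$.
\end{lemma}

\begin{proof}
The symbol $\s{w}$ is unsafe. Take the algebra given by
Lemma~\ref{lem:alarmneg}, and let $A$ be its carrier.

Suppose that $S_i\not\geq T_i$. Define $H\in\WM_{\sigma_i\Rightarrow\oo}$ by
$H(Z)=\yes$ if $Z\geq T_i$, and $H(Z)=0$ otherwise. Then
$H(S_i)=0\leq\s{k}_i(S_i)$, so
\[ \s{w}(\s{k}_i\cdot S_i)\geq\s{w}(H\cdot S_i)\geq H\cdot T_i\geq\yes. \]
This contradicts Lemma~\ref{lem:alarmneg}. Hence (G1)--(G4) hold. Also
$\FF\neq\TT$, since otherwise $\s{test}(\FF)\geq\yes$.

Let $B=\{a\in A\mid a\leq\TT\}$. By (G1) we have
$\TT\sqcup\TT\leq\s{k}(\TT)\sqcup\TT\leq\TT$, so $B$ is closed under $\sqcup$.
We first show that the functionals of $\Sigma$ do not look outside $B$.

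\smallskip
\emph{Claim. If $F,G\in\WM_{\oo\Rightarrow\oo}$ agree on $B$ and map $B$ into
$B$, then $Q[F]=Q[G]$ for each context $Q$ of (G4).}
\smallskip

Let $K$ be $0$ on $B$ and $\yes$ outside $B$. This is weakly monotonic because
$B$ is downward closed. We have $\sel(F\cdot a,K\cdot a,G\cdot a)\geq G(a)$ for
all $a\in A$. For $a\in B$ this follows from the second inequality of (G2) and
$F(a)=G(a)$, and for $a\notin B$ from the third. Both $K\cdot\TT$ and
$G\cdot\TT$ lie in $B$. So (G4) and (G2) give
\[ Q[G]\leq Q[\lambda y.\sel(F\cdot y,K\cdot y,G\cdot y)]
   \leq\sel(Q[F],\TT,\TT)\leq Q[F]. \]
The claim follows by symmetry.

For a weakly monotonic $F:B\to B$, let $\hat F$ be its extension to $A$ by the
value $\TT$. This is weakly monotonic, and depends monotonically on $F$.
Interpret each $g\in\Sigma$ on $B$ as in $A$, after replacing a functional
argument $F$ by $\hat F$. By (G1) and monotonicity the values lie in $B$. So we
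obtain an algebra on $B$ with greatest element $\TT$.

Let $s$ be a subterm of type $\oo$ of an inequality in $\EE$. Its value in $B$
under a valuation equals its value in $A$ under the valuation with each
function $F$ replaced by $\hat F$. This follows by induction on $s$. The only
case which is not immediate is that of a symbol with an argument
$\lambda y.s'$. By the induction hypothesis, the values of $\lambda y.s'$ in
the two algebras agree on $B$, so the claim applies.

Finally, let $s\succeq t$ be in $\EE$, and take a valuation in $B$. Then
$t\leq\TT$, so (G2) and (G3) give
$s\geq\sel(s,\TT,\TT)\geq\sel(s,t,t)\geq t$. Thus $B$ is a proper solution.
\end{proof}

\begin{lemma}\label{lem:dynpos}
If $\psi$ has a full model with domain $D$, then some algebra of cardinality
$|D|$ orients all rules of $\LL$ weakly and all its non-collapsing pairs
strictly.
\end{lemma}

\begin{proof}
Add to $A_D$ a new greatest element, which interprets $\yes$, and let $\sqcup$
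be the supremum. Let $r$ map $\yes$ to $\TT$ and fix $A_D$. For a function $F$
on the new carrier, let $r(F)$ be the function $a\mapsto r(F(a))$ on $A_D$.
Interpret each $g\in\Sigma$ by first applying $r$ to its arguments and then
using $A_D$. Let $\s{k}$ be constantly $\TT$, and put
\[ \sel(a,b,c)=\begin{cases}
   a\sqcup c&\text{if }b=\yes,\\ a&\text{otherwise.}\end{cases} \]
These functionals are weakly monotonic, and (G1) and (G2) hold.

For a subterm $s$ of an inequality in $\EE$ and a valuation $\alpha$, the
element $r(\val{s}_\alpha)$ is the value of $s$ in $A_D$ under $r\circ\alpha$.
This is an induction on $s$. For applications it uses
$r(F(a)\sqcup a)=r(F)(r(a))\sqcup r(a)$. If $a=\yes$ both sides of this
equation are $\TT$, and otherwise it holds because $r$ preserves $\sqcup$.

Consider (G3). If $t=\yes$, then $\sel(s,t,t)=\yes$. Otherwise
$\sel(s,t,t)=s\geq r(s)\geq r(t)=t$, by Lemma~\ref{lem:standard}.

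Consider (G4). If $K(\TT)=\yes$, then the left side is at least
$G\cdot\TT\geq\TT$, and the right side is at most $\TT$. Otherwise the left side
is $Q[F]$, and the abstraction on the right maps each $a\in A_D$ to
$F(a)\sqcup a$. By their definitions, the functionals $\s{all}$, $\s{ex}$ and
$\ev$ of $A_D$ do not distinguish $r(F)$ from $a\mapsto r(F)(a)\sqcup a$. So the
two sides are equal.

We now have $S_i\geq T_i$ for all $i$. Let $\s{w}$ be the identity and let each
$\s{k}_i$ be zero. Let $\s{test}(a)$ be $\yes$ if $a\geq\TT$, and $0$ otherwise.
The rules for $\s{w}$ and $\s{test}$ are then oriented weakly. The alarm
$\s{test}(\FF)$ has value $0$, and the other alarms have the values
$S_i(\vec0)$. These are at most $\TT$, as one sees from the left-hand sides of
(G1)--(G4), using that $\sel(a,b,c)\leq a\sqcup c$ and that the symbols of
$\Sigma$ have values at most $\TT$. Lemma~\ref{lem:alarmpos}, with $c=\TT$,
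completes the algebra.
\end{proof}

\begin{theorem}\label{thm:dynamic}
From a second-order sentence $\varphi$ one can compute a terminating
left-linear AFS $\LL$ which has a dynamic algebra proof if and only if
$\varphi$ has an infinite model. If $\kappa$ is the least cardinality of such a
model, then the least size of such a proof is $2^\kappa$. Both statements hold
whichever approximation of the dependency graph is prescribed.
\end{theorem}

\begin{proof}
The construction is effective, and $\LL$ terminates by Lemma~\ref{lem:nat}.
Suppose there is a proof of size $\lambda$. By Lemmas~\ref{lem:dynneg}
and~\ref{lem:extract}, $\varphi$ has a model of some infinite cardinality
$\kappa'$ with $2^{\kappa'}\leq\lambda$. Hence $2^\kappa\leq\lambda$.

Conversely, let $\varphi$ have a model of infinite cardinality $\kappa$. By
Lemma~\ref{lem:hintikka}, $\psi$ has a full model of cardinality $2^\kappa$.
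Start from any approximation. Whenever a reduction pair is needed, use
Lemma~\ref{lem:nat} if the component contains a collapsing pair, and
Lemma~\ref{lem:dynpos} otherwise. Each step removes a pair, so we obtain a proof
of size at most $2^\kappa$.
\end{proof}

\begin{remark}\label{rem:quasi}
One may let $\geq$ be any quasi-order compatible with the well-founded order
$>$, as in~\cite{FK12}, while keeping $0$, $\sqcup$ and the interpretation of
application. Theorem~\ref{thm:dynamic} remains true for these algebras, after a
small change to $\EE$. Read equality of elements as equivalence under $\geq$.
The only step which then fails is the choice of $e$ in
Lemma~\ref{lem:extract}. To repair it, add to $\EE$ the inequalities
\[ x\vee(F\cdot\FF)\succeq F\cdot x,\qquad
   \FF\succeq\ev(\lambda y.\FF,\FF),\qquad
   g(\vec x)\succeq g(\vec x)\vee\FF, \]
with $g(\vec x)$ as in (E1). They hold in $A_D$, and this subsection does not
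need the left-hand sides of $\EE$ to be free of applications. In a proper
solution let $F(a)$ be $0$ if $a\leq\FF$, and $\TT$ otherwise. Then
$F\cdot\FF\leq\FF\sqcup\FF\leq\ev(\lambda y.\FF,\FF)\leq\FF$. Hence every truth
value $a\not\leq\FF$ satisfies $a\geq a\vee\FF\geq F\cdot a\geq\TT$, and we can
take $e=\TT$.
\end{remark}

\subsection{The Static Approach}\label{sec:static}

Many formats forbid applied variables in left-hand sides. Our second
construction avoids them. It turns each inequality of $\EE$ into a rule which
needs two different keys, $\s{a}$ and $\s{b}$. A right-hand side offers the same
term for both keys, so its symbols can never be rewritten. In an algebra, on the
other hand, $\s{a}\sqcup\s{b}$ serves as both keys at once.

Take a new base type $\s{key}$ with constants $\s{a}$ and $\s{b}$. Give each
$g\in\Sigma\setminus\{\TT\}$ six additional leading arguments, of types
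$\s{key}$, $\s{key}$, $\s{key}$, $\oo$, $\oo\Rightarrow\oo$ and
$\oo\Rightarrow\oo$. Fix fresh variables $z:\s{key}$ and $v:\oo$. For a term
$s$ over $\Sigma$, define $s^*$ by
\[ \TT^*=v,\qquad
   g(s_1,\dots,s_k)^*=g(z,z,z,v,\lambda y.v,\lambda y.v,s_1^*,\dots,s_k^*), \]
where the translation fixes variables and commutes with abstraction and
application.

\begin{definition}[The System $\MM$]
The AFS $\MM$ has the rule
\[ g(\s{a},\s{b},z,v,F,G,s_1^*,\dots,s_k^*)\to t^* \]
for each inequality $g(s_1,\dots,s_k)\succeq t$ in $\EE$. It also has the rule
\[ \fix(\s{a},\s{b},z,F)\to F\cdot\fix(z,z,z,F) \]
for a new symbol $\fix$ with output type $\oo$, and the alarm rules for the
single alarm $\FF^*$.
\end{definition}

This system is PFP, and its left-hand sides contain no applications. It is
second-order, since the only functional type it uses is $\oo\Rightarrow\oo$.

Call a term \emph{blocked} if it has the form $f(t,t,t,\dots)$ with
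$t:\s{key}$, where $f$ may be marked. In the right-hand sides of $\MM$, every
subterm with its root in $\Sigma\cup\{\fix\}$ is blocked, and so are its
instances.

\begin{lemma}\label{lem:blocked}
A blocked term does not reduce, by steps inside its arguments, to an instance
of the left-hand side of a rule or dependency pair. Moreover, $\MM$ is
terminating.
\end{lemma}

\begin{proof}
Interpret $\oo$ by a one-element set, $\s{key}$ by $\{\s{a},\s{b}\}$, and
functional types by full function spaces with ordinary application. All rules
have type $\oo$, so rewriting preserves values. Hence no term reduces to both
$\s{a}$ and $\s{b}$, which proves the first statement.

Call a term of base type \emph{computable} if it terminates, and a term $s$ of
functional type computable if $s\cdot t$ is computable for all computable $t$.
All left-hand sides have base type and a function symbol at the root, so the
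usual properties hold. Computable terms terminate, their reducts are
computable, variables are computable, and $\lambda x.s$ is computable if
$s[x:=t]$ is computable for all computable $t$. By induction on terms, it
suffices to show that $f(\vec s)$ terminates whenever $\vec s$ are computable.

This is clear for constants, for $\pick$, and, by the first statement, when
$f(\vec s)$ is blocked. The same induction therefore shows that $t\gamma$ is
computable if $\gamma$ is a computable substitution and $t$ is $C[u]$ or the
right-hand side of a rule other than the one for $\go$.

An infinite reduction from $f(\vec s)$ has a first root step
$l\gamma\to r\gamma$. Here $\gamma$ is computable, because it maps functional
variables to reducts of arguments, and variables of base type to subterms of
such reducts. If $f\neq\go$, then $r\gamma$ terminates, a contradiction. If
$f=\go$, then $r\gamma$ is again $\go$ applied to computable arguments, so the
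reduction has infinitely many root steps. But instances of the alarm are blocked
and do not reduce to $\yes$, so this contradicts Lemma~\ref{lem:alarmterm}.
\end{proof}

\begin{lemma}\label{lem:statneg}
Every static or dynamic algebra proof of $\MM$ uses a carrier on which $\EE$
has a proper solution.
\end{lemma}

\begin{proof}
The symbol $\FF$ calls $\vee$ by (E3), $\vee$ calls $\ev$ by
$\theta_4\succeq\theta_3$, and $\ev$ has a rule with right-hand side $F\cdot x$.
So $\FF$ is unsafe. Take the algebra given by Lemma~\ref{lem:alarmneg}, and let
$A$ be its carrier.

We first show that $A$ has a greatest element. Let $z=\s{a}\sqcup\s{b}$. For any
$F\in\WM_{\oo\Rightarrow\oo}$, the element $p=\fix(z,z,z,F)$ satisfies
\[ p\geq\fix(\s{a},\s{b},z,F)\geq F(p). \]
Suppose that $A$ has no greatest element. Any two elements have an upper bound,
so $A$ has no maximal element. By Zorn's lemma some chain $W\subseteq A$ has no
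upper bound. This chain is well-ordered, because $>$ is well-founded. Let $F(a)$
be the least element of $W$ which is not at most $a$. Then $F$ is weakly
monotonic and $F(p)\not\leq p$ for all $p$, a contradiction.

Let $\top$ be the greatest element. We define a new algebra for $\Sigma$ on $A$.
Interpret $\TT$ by $\top$. Interpret every other $g$ by fixing its six
additional arguments at $\top$ or at the constant function $\top$. The value of
$s$ in the new algebra is the value of $s^*$ in the old one, with $z$ and $v$
mapped to $\top$. For each inequality $g(s_1,\dots,s_k)\succeq t$ of $\EE$ and
each such valuation, monotonicity and the corresponding rule give
\[ g(s_1,\dots,s_k)^*\geq g(\s{a},\s{b},z,v,F,G,s_1^*,\dots,s_k^*)\geq t^*. \]
So $\EE$ holds in the new algebra. Finally, $\FF^*\not\geq\yes$ by
Lemma~\ref{lem:alarmneg}, so $\FF$ is not interpreted by $\top$.
\end{proof}

\begin{theorem}\label{thm:static}
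From a second-order sentence $\varphi$ one can compute a terminating,
second-order, PFP system $\MM$, without applications in its left-hand sides,
with the following properties.
\begin{enumerate}[(1)]
\item If $\varphi$ has no infinite model, then $\MM$ has neither a static nor a
  dynamic algebra proof.
\item If the least cardinality of an infinite model of $\varphi$ is $\kappa$,
  then $\MM$ has a static algebra proof of size $2^\kappa$, starting from the
  exact dependency graph. It has no static or dynamic algebra proof of smaller
  size.
\end{enumerate}
\end{theorem}

\begin{proof}
Termination is Lemma~\ref{lem:blocked}. Statement (1) and the lower bound in (2)
follow from Lemmas~\ref{lem:statneg} and~\ref{lem:extract}.

It remains to give the proof in (2). The right-hand side of each static pair
other than $\rho$ is blocked or has root $\pick^\sharp$. Such a pair has no
outgoing edge, so only $\rho$ lies on a cycle.

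Take a full model of $\psi$ with a domain $D$ of cardinality $2^\kappa$, and use
the carrier $A_D$. Let each $g$ ignore its six additional arguments and act as
in Lemma~\ref{lem:standard}. Let $\s{a}=\s{b}=0$ and $\yes=\TT$, and let $\fix$
be constantly $\TT$. The rule for $\fix$ is oriented weakly. Consider the rule
made from $s\succeq t$. Its left-hand side has the value of $s$, because $\TT$
does not occur in $s$. Its right-hand side has at most the value of $t$, because
$v\leq\TT$. So this rule is oriented weakly too. The alarm has value $\FF$, and
Lemma~\ref{lem:alarmpos}, with $c=\FF$, provides an algebra which removes
$\rho$.
\end{proof}

By statement (1), the theorem also applies to the procedure
of~\cite[Section~10.1]{KR}, which tries both kinds of pairs, when that procedure
uses algebras and the exact graph.

\section{The Strength of Algebra Proofs}\label{sec:strength}

\summary{This section shows that the lower bounds are optimal, and derives their
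consequences.}

\begin{lemma}\label{lem:upper}
From an AFS $\RR$ one can compute a second-order sentence $\chi$, with only
infinite models, which is satisfiable if and only if $\RR$ has a dynamic algebra
proof. If $\chi$ has a model of cardinality $\lambda$, then $\RR$ has such a
proof of size at most $\lambda$. The same holds for static algebra proofs of PFP
systems.
\end{lemma}

\begin{proof}
There are finitely many graphs on the dependency pairs of $\RR$. For each of
them there are finitely many ways to empty the graph by successively choosing
components, argument selections and pairs to remove. We can list these candidate
runs, and check their uses of the subterm criterion. A candidate gives an
algebra proof if and only if two further conditions hold. First, the edges
absent from its initial graph are absent from the dependency graph. This is an
arithmetical statement. Second, for each reduction pair step there is an algebra
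satisfying a certain finite, computable list of inequalities. For a local AFS
the list involves the tags and formative rules of~\cite{KR}, but it is still
finite and computable.

Only finitely many symbols and types occur in these lists. Moreover, every
infinite set contains a copy of the natural numbers, which second-order logic
characterises with their arithmetic. So the following is a sentence of logic of
some finite order: \emph{the domain is infinite, and some candidate meets both
conditions with carriers that are subsets of the domain}.

Hintikka's reduction~\cite{Hin,Vaa} turns this effectively into a second-order
sentence $\chi$. The models of $\chi$ are the models of the original sentence
extended by finitely many iterated power sets. In particular, each is at least
as large as the model it extends.
\end{proof}

The \emph{L\"owenheim number} of second-order logic is the supremum, over all
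satisfiable sentences, of the least cardinality of a model.

\begin{theorem}\label{thm:exact}
The set of AFSs with a dynamic algebra proof is many-one equivalent to the set
of satisfiable second-order sentences. The supremum, over these AFSs, of the
least size of a dynamic algebra proof is the L\"owenheim number of second-order
logic. Both statements also hold for static algebra proofs of PFP systems. The
lower bounds are attained by the terminating systems $\LL$ and $\MM$,
respectively.
\end{theorem}

\begin{proof}
A sentence is satisfiable if and only if its relativisation to a new non-empty
predicate has an infinite model. So Theorems~\ref{thm:dynamic}
and~\ref{thm:static} give the reductions in one direction, and
Lemma~\ref{lem:upper} gives them in the other.

By that lemma, the least size of a proof is at most the least size of a model of
$\chi$. Conversely, if the smallest model of $\varphi$ has infinite cardinality
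$\kappa$, then $\LL$ and $\MM$ need size $2^\kappa>\kappa$. The supremum of these
cardinals $\kappa$ is the L\"owenheim number.
\end{proof}

\begin{corollary}
The following statements hold for dynamic algebra proofs, with left-linear
witnesses. They also hold for static algebra proofs, with second-order PFP
witnesses whose left-hand sides contain no applications.
\begin{enumerate}[(1)]
\item There is a terminating AFS which has an algebra proof if and only if the
  continuum hypothesis holds, and one which has an algebra proof if and only if
  it fails.
\item There is a terminating AFS which has an algebra proof if and only if a
  measurable cardinal exists. Each such proof uses a carrier larger than the
  first measurable cardinal.
\item For no $n$ is the set of AFSs with an algebra proof definable in $n$th
  order arithmetic.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), let $\varphi$ describe a complete ordered field, and say that every
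uncountable subset is in bijection with the whole field. For the second system,
negate the latter condition.

For (2), let $\varphi$ describe a full structure in which $U$ is uncountable,
with a predicate on the codes of subsets that defines a non-principal
$|U|$-complete ultrafilter on $U$. It has a model if and only if there is a
measurable cardinal, and in every model $|U|$ is measurable. In both cases,
apply Theorems~\ref{thm:dynamic} and~\ref{thm:static}.

For (3), second-order logic characterises the standard model of $n$th order
arithmetic up to isomorphism. So truth in that model reduces to second-order
satisfiability, and hence to the existence of an algebra proof. By Tarski's
theorem, truth in that model is not definable in it.
\end{proof}

The termination proofs for $\LL$ and $\MM$ are carried out in ZFC and do not
depend on $\varphi$. So if ZFC is consistent, it proves that the systems in (1)
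terminate, but does not decide whether they have algebra proofs.

\section{Conclusion}

For a left-linear AFS, the existence of an ordering which solves the dynamic
dependency pair constraints is equivalent to termination~\cite{KR}, and is thus
a $\Pi^0_2$ property. We have shown that requiring the orderings to come from
weakly monotonic algebras raises this to the complexity of second-order
satisfiability. No cardinal below the L\"owenheim number of second-order logic
bounds the carriers that are needed. The cause is that functional variables
range over all monotonic functions. A semantic method which is to inherit the
completeness theorem must therefore change the notion of algebra, and cannot
merely admit larger carriers.

Two questions remain. We do not know whether the lower bounds hold for local
AFSs, where tags and formative rules weaken the constraints. Nor do we know
whether they hold for systems which are left-linear and also free of applied
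variables in their left-hand sides, since each of our constructions has only one
of these two properties.

\end{document}
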